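\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Ivar}{\mathrm{I}_{\mathrm{var}}}
\newcommand{\Ren}{\mathrm{R}}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\expto}{\rightsquigarrow}
\newcommand{\inp}[1]{\langle #1\rangle}

\title{Reverse Information Processing Inequalities\\ and the Second Moment--Risk Bridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

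\begin{document}
\maketitle

\begin{abstract}
We show that a constant amount of noise lets weak measures of information control strong ones. Consider an experiment made of Gaussian mixtures, in any dimension, whose variational information is small. After conditioning the priors on likely events and multiplying the noise variance by a constant, any given $D$-information of polynomial growth is small too, and we find the best constant. A companion inequality for R\'enyi divergences shows that the second moment method is always tight in Gaussian noise: for an \emph{arbitrary} set of signals it locates the minimax detection threshold to within a factor $2$ in signal-to-noise ratio, and $2$ is optimal. The same principle determines, up to constants, the sample complexity of goodness-of-fit testing against any class of uniformly bounded densities. It also turns large low-degree likelihood ratios into polynomial tests, and gives an exponential moment condition, with optimal exponent, that every Gaussian multiplicative chaos must satisfy.
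\end{abstract}

\section{Introduction}

\begin{flushright}
\begin{minipage}{0.58\textwidth}\footnotesize\raggedleft
\textit{It is hardly to be expected that a single concept of information would satisfactorily account for the numerous possible applications of this general field.} --- Claude \citet{Shannon}.
\end{minipage}
\end{flushright}

The measure of information one needs is seldom the one that can be computed. \citet{WC} showed that a measure of information is a loss function in another form, and that passing data through a channel amounts to changing the measure. But how much can the choice of measure matter? The question is most pressing in hypothesis testing. The risk of the best test is governed by the variational divergence between mixtures, which is usually intractable. One bounds it by the $\chi^2$-divergence, and must then find out, problem by problem, how much was lost.

We show that for Gaussian noise, and for product experiments with bounded likelihood ratios, the loss is at most a constant factor in the noise level. Our tools are \emph{reverse} information processing inequalities, in which a weak measure of information before a channel bounds a strong one after it. Their main consequence is as follows. Let $T$ be any set of vectors, and let $\Risk_T(s)$ be the minimax sum of error probabilities for testing $\theta=0$ against $\theta\in T$ from an observation with law $N(\theta,s^{-1}\mathrm{Id})$. Define the \emph{energy}
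\begin{equation}\label{eq:energy}
\En_T(s):=\inf_{\pi}\iint e^{s\inp{\theta,\theta'}}\,\pi(\dd\theta)\,\pi(\dd\theta'),
\end{equation}
where $\pi$ ranges over priors on $T$. Then for every $\lambda>2$,
\[
\Risk_T(s)\ \ge\ \frac{1}{2\,\En_T(s)}
\qquad\text{and}\qquad
\Risk_T(\lambda s)\ \le\ \En_T(s)^{-(1-2/\lambda)} .
\]
The first inequality is classical. The second is new, to our knowledge, and it assumes nothing about $T$ or the dimension.

We continue this section with the second moment method and earlier work on its tightness. Notation and the published results we use are collected in \S\ref{sec:background}. The reverse inequalities are proved in \S\ref{sec:unconstrained}, and \S\ref{sec:bridge} derives the bridge between second moments and minimax risk. In \S\ref{sec:constrained} we restrict the model class, which also yields explicit tests, and \S\ref{sec:conclusion} concludes. Appendix~\ref{sec:chaos} treats multiplicative chaos, and Appendix~\ref{sec:precursors} describes precursors of our arguments.

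\subsection{The $\chi^2$-divergence}

Suppose $Q$ is a null distribution and $P$ is a mixture of alternatives under a prior $\pi$. If
\[
1+\chi^2(P,Q)=\int\Big(\frac{\dd P}{\dd Q}\Big)^2\dd Q
\]
stays bounded, then no test has vanishing error. In Gaussian noise this second moment is the double integral in \eqref{eq:energy}, so it depends only on the law of the inner product of two independent signals. This is the \emph{second moment method}, the standard route to lower bounds in nonparametric and high-dimensional testing \citep{IS}. Its weakness is that rare observations can make the second moment huge although $P$ and $Q$ are nearly indistinguishable.

\subsection{Beyond Examples --- When is the Second Moment Tight?}

Tightness is usually established by finding a test that matches the lower bound. This has been done for ellipsoids, $\ell_p$-bodies and sparse vectors \citep{IS,Baraud}, for paths in particular graphs \citep{ACHZ}, and for various convex cones \citep{WWG}. \citet{ABDL} considered arbitrary families of subsets and obtained upper and lower bounds, which do not match in general. In spiked matrix and tensor models the plain second moment can miss the threshold by a factor $\sqrt2$ in amplitude, and conditioning arguments tailored to the model close the gap \citep{BMVVX,PWB}. Our results show that, once the prior is optimised, this $\sqrt2$ is the worst that can ever happen.

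Two other elementary bounds are known to be universally tight in a similar sense. Chaining determines the supremum of a Gaussian process up to a constant \citep{Talagrand}, and the first moment method determines the threshold of an increasing property up to a logarithm \citep{PP}. Theorem~\ref{thm:bridge} is the corresponding statement for detection.

\subsection{A Change of Measure is a Change of Noise}

The information processing equality of \citet{WC} absorbs noise into the measure of information. We go the other way and absorb a change of measure into the noise. No such statement holds for exact comparison of experiments, where even for two distributions and large samples a continuum of R\'enyi divergences is needed \citep{MPST}. It becomes true when one asks only at what noise level the information in a problem disappears, and allows the prior to adapt. Minimax theory asks that question and grants that freedom.

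\section{Technical Background and Notation}\label{sec:background}

All spaces are standard Borel. We write $G\colon\Theta\expto X$ for a Markov kernel and $G_\theta$ for its value at $\theta$. Kernels act on measures from the right and on functions from the left, as in $\pi G$ and $Gf$. For measures, $\mu f=\int f\,\dd\mu$, the total mass is $|\mu|$, and $\mu\wedge\nu$ is the largest measure below both $\mu$ and $\nu$. By a \emph{prior on a set} $T\subseteq\Theta$ we mean a finitely supported probability measure on $T$.

An \emph{experiment} is a tuple $E=(E_1,\dots,E_n)$ of probability measures, with $n\ge2$. Let $\mathfrak D^n$ be the family of closed convex $D\subseteq\R^n$ with recession cone $\R^n_{\le0}$ whose support function $\sigma_D$ vanishes at $(1,\dots,1)$. Following \citet{WC}, the \emph{$D$-information} and the \emph{variational information} are
\[
\I_D(E):=\int\sigma_D\Big(\frac{\dd E}{\dd\rho}\Big)\dd\rho,
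\qquad
\Ivar(E):=n\big(1-|E_1\wedge\dots\wedge E_n|\big),
\]
where $\rho$ is any dominating measure. The second is the case $\sigma_D(x)=\sum_i x_i-n\min_i x_i$ of the first. For $n=2$ the $D$-informations are the $\phi$-divergences.

For a random variable $W\ge0$ and $q<1$ put $\|W\|_q:=(\E W^q)^{1/q}$. At $q=0$ this means $\exp\E\log W$, and is used only for integrable $W$. The quantity $\|W\|_q$ is nondecreasing in $q$ and at most $\E W$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\big\|\E[W\mid\mathcal G]\big\|_q\ \ge\ \|W\|_q\qquad(q<1).
\end{equation}
The \emph{R\'enyi divergence} of order $\alpha>0$ is
\begin{equation}\label{eq:renyi}
\Ren_\alpha(P,Q):=-\log\|\ell\|_{L^{1-\alpha}(P)},
\end{equation}
where $\ell$ is the density with respect to $P$ of the absolutely continuous part of $Q$. It is nondecreasing in $\alpha$. Order $1$ is the Kullback--Leibler divergence, and $e^{\Ren_2}=1+\chi^2$. We use the standard bounds
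\begin{equation}\label{eq:overlap}
\max\Big\{1-\tfrac12\sqrt{\chi^2},\ \frac{1}{2(1+\chi^2)}\Big\}\ \le\ |P\wedge Q|\ \le\ e^{-(1-\alpha)\Ren_\alpha(P,Q)}\qquad(0<\alpha<1).
\end{equation}
If $Q$ dominates $(G_\theta)_{\theta\in T}$, the minimax theorem for tests \citep[Chapter 16]{LeCam} states that
\begin{equation}\label{eq:minimax}
\inf_{\psi\colon X\to[0,1]}\Big(Q\psi+\sup_{\theta\in T}G_\theta(1-\psi)\Big)=\sup_\pi\,|\pi G\wedge Q|,
\end{equation}
where $\pi$ ranges over priors on $T$. We call this number the \emph{minimax risk}.

We need one property of the noise, namely reverse hypercontractivity under each parameter.

\begin{definition}
Let $0<\tau<1$. A pair of kernels $G\colon\Theta\expto X$ and $S\colon X\expto Y$ is \emph{$\tau$-smoothing} if the following holds for every $\theta$. Let $\mathsf X\sim G_\theta$ and $\mathsf Y\sim S_{\mathsf X}$. Whenever $q<p<1$ and $1-p\ge\tau(1-q)$, all measurable $f,g\ge0$ satisfy
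\[
\big\|\E[f(\mathsf X)\mid\mathsf Y]\big\|_q\ge\|f(\mathsf X)\|_p
\qquad\text{and}\qquad
\big\|\E[g(\mathsf Y)\mid\mathsf X]\big\|_q\ge\|g(\mathsf Y)\|_p .
\]
\end{definition}

Two published results supply examples. Each says that $\|Nf\|_q\ge\|f\|_p$ for $f\ge0$ and $p,q$ as above.
\begin{itemize}
\item \citet{Borell82}: $Nf(z)=\E f(\sqrt\tau z+\sqrt{1-\tau}\,\mathsf Z)$, where $\mathsf Z$ is standard Gaussian and the norms are taken under its law.
\item \citet{MOS}: $N$ is the tensor product of the operators $f\mapsto\tau f+(1-\tau)\mu_jf$, for arbitrary probability measures $\mu_1,\dots,\mu_m$, and the norms are taken under $\bigotimes_j\mu_j$.
\end{itemize}
Truncating $f$ and conditioning on finitely many coordinates, or on finite partitions, extends these to countably many Gaussian coordinates and to general factor spaces.

For $d\in\mathbb N\cup\{\infty\}$ and $s>0$, the \emph{Gaussian kernel with signal-to-noise ratio $s$} is $G^s_\theta:=N(\theta,s^{-1}\mathrm{Id})$ on $\R^d$.

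\begin{proposition}\label{prop:examples}
\begin{enumerate}
\item Let $t<s$ and let $S$ add independent $N(0,(t^{-1}-s^{-1})\mathrm{Id})$ noise. Then $G^sS=G^t$, and $(G^s,S)$ is $(t/s)$-smoothing.
\item Let $G_\theta=\bigotimes_{j=1}^mP_{\theta,j}$, where $P_{\theta,j}\le BQ_j$ for probability measures $Q_j$. Let $0<\kappa<1/B$, and let $S$ independently keep coordinate $j$ with probability $\kappa$ and otherwise redraw it from $Q_j$. Then $(G,S)$ is $\kappa B$-smoothing.
\end{enumerate}
\end{proposition}

\begin{proof}
In the first case $\sqrt s(\mathsf X-\theta)$ and $\sqrt t(\mathsf Y-\theta)$ are standard Gaussian vectors with correlation $\sqrt{t/s}$. So both conditional expectations are Borell's operator.

In the second case put $\tau=\kappa B$ and consider one coordinate, dropping its indices. The output law is $\nu=\kappa P+(1-\kappa)Q\le(1-\kappa+\tau)Q$. Hence the joint law $J$ of input and output satisfies
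\[
J\ge(1-\kappa)\,P\otimes Q\ge(1-\tau)\,P\otimes\nu .
\]
Thus $J=\tau J'+(1-\tau)P\otimes\nu$ for a coupling $J'$ of $P$ and $\nu$. In either direction, conditional expectation under the product of the $J$'s is therefore the operator of \citet{MOS} followed by conditional expectation under the product of the $J'$'s. Now apply \eqref{eq:jensen}.
\end{proof}

\section{Unconstrained Information Measures --- Reverse Processing}\label{sec:unconstrained}

A mixture $\pi G$ need not inherit the smoothing property from its components. We therefore apply smoothing to each component and then reweight the prior. We do this first for R\'enyi divergences, where there is no error term, and then for general $D$-information.

\subsection{R\'enyi divergences}

\begin{theorem}\label{thm:renyi}
Suppose $(G,S)$ is $\tau$-smoothing and $0<\tau\beta\le\alpha<\beta$. For all probability measures $\pi$ on $\Theta$ and $Q$ on $X$ there is a probability measure $\pi'\ll\pi$ with
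\[
\Ren_\beta(\pi'GS,\,QS)\ \le\ \Ren_\alpha(\pi G,\,Q).
\]
\end{theorem}

\begin{proof}
Put $P=\pi G$. We may assume $\Ren_\alpha(P,Q)<\infty$. With $\ell$ as in \eqref{eq:renyi}, define
\[
h(\theta):=\|\ell\|_{L^{1-\alpha}(G_\theta)},\qquad H:=\pi h,\qquad \pi'(\dd\theta):=\frac{h(\theta)}{H}\,\pi(\dd\theta).
\]
This is well defined, because
\[
1\ \ge\ P\ell\ \ge\ H\ \ge\ \|h\|_{L^{1-\alpha}(\pi)}=\|\ell\|_{L^{1-\alpha}(P)}=e^{-\Ren_\alpha(P,Q)}>0 .
\]
Draw $\theta\sim\pi'$, $\mathsf X\sim G_\theta$ and $\mathsf Y\sim S_{\mathsf X}$, and let $V=H\ell(\mathsf X)/h(\theta)$. For measurable $A\subseteq Y$,
\[
\E[V;\mathsf Y\in A]=\int_{\{h>0\}}G_\theta(\ell\cdot S1_A)\,\pi(\dd\theta)\le P(\ell\cdot S1_A)\le QS(A).
\]
So $\E[V\mid\mathsf Y]$ is at most the density of the absolutely continuous part of $QS$ with respect to $\pi'GS$, the law of $\mathsf Y$. By \eqref{eq:renyi} and \eqref{eq:jensen},
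\[
e^{-\Ren_\beta(\pi'GS,QS)}\ \ge\ \big\|\E[V\mid\mathsf Y]\big\|_{1-\beta}\ \ge\ \big\|\E[V\mid\theta,\mathsf Y]\big\|_{1-\beta}.
\]
Conditionally on $\theta$ we have $\|V\|_{1-\alpha}=H$. Smoothing with $p=1-\alpha$ and $q=1-\beta$ shows that the last norm in the display is at least $H$ conditionally on almost every $\theta$, and hence unconditionally. Since $H\ge e^{-\Ren_\alpha(P,Q)}$, the proof is complete.
\end{proof}

\begin{remark}
For arbitrary $T_1,T_2\subseteq\R^d$, let $\Ren^*_\alpha(s)$ be the infimum of $\Ren_\alpha(\pi_1G^s,\pi_2G^s)$ over priors $\pi_i$ on $T_i$. Then
\[
\Ren^*_\beta(\alpha s/\beta)\ \le\ \Ren^*_\alpha(s)\ \le\ \Ren^*_\beta(s)\qquad(0<\alpha<\beta<\infty).
\]
For singletons $\Ren_\alpha^*(s)=\alpha s\|\theta_1-\theta_2\|^2/2$, and the first inequality is an equality. The change of prior cannot be omitted: if $\pi$ puts mass $\eta$ on a very distant point and the rest on $0$, then $\Ren_{1/2}(\pi G^s,G^s_0)\le-\log(1-\eta)$, while $\Ren_2(\pi G^t,G^t_0)$ is arbitrarily large.
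\end{remark}

\subsection{From overlap to moments}

Suppose that some part of each $G_\theta$ can be hidden under $Q$. The next lemma bounds the moments of the \emph{whole} mixture after noise.

\begin{lemma}\label{lem:transfer}
Let $\nu$ be a finite measure on $\Theta$, and let $a\colon\Theta\times X\to[0,1]$ satisfy
\[
\int_\Theta\nu(\dd\theta)\,a(\theta,x)\,G_\theta(\dd x)\ \le\ M\,Q(\dd x).
\]
Write $\E$ for integration over $\theta\sim\nu$, $\mathsf X\sim G_\theta$, $\mathsf Y\sim S_{\mathsf X}$, and put $U=\E[a(\theta,\mathsf X)\mid\theta,\mathsf Y]$. If $r>0$ and $\E U^{-r}<\infty$, then $P':=\nu GS\ll QS$ and
\[
\int\Big(\frac{\dd P'}{\dd QS}\Big)^{r}\dd P'\ \le\ M^r\,\E U^{-r}.
\]
\end{lemma}

\begin{proof}
Let $\bar u(\mathsf Y)=\E[U\mid\mathsf Y]$, which is positive $P'$-almost everywhere. Applying $S$ to the hypothesis gives $\bar u\,P'\le M\,QS$. Hence $P'\ll QS$ and $\dd P'/\dd QS\le M/\bar u$. Finally $\E\,\bar u(\mathsf Y)^{-r}\le\E U^{-r}$ by Jensen's inequality.
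\end{proof}

With several distributions, each must be hidden under all the others. Discarding parameters from one prior may then expose parameters of another. The next lemma shows that this process removes little mass in total.

\begin{lemma}\label{lem:core}
Let $E=(\pi_1G,\dots,\pi_nG)$ and $v=\Ivar(E)/n$. There are measurable sets $A_i\subseteq\Theta$, functions $a_i\colon\Theta\times X\to[0,1]$ and a measure $\omega$ on $X$ such that, for every $i$,
\begin{enumerate}
\item $\pi_i(A_i)\ge1-2v$ and $|\omega|\ge1-2v$;
\item $\int_{A_i}\pi_i(\dd\theta)\,a_i(\theta,x)\,G_\theta(\dd x)=\omega(\dd x)$;
\item $G_\theta\,a_i(\theta,\cdot)\ge1/(2n)$ for $\pi_i$-almost every $\theta\in A_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K_i\colon X\expto\Theta$ be the posterior kernel for $\pi_i$, and put
\[
\Gamma(\dd x,\dd\theta_1,\dots,\dd\theta_n):=(E_1\wedge\dots\wedge E_n)(\dd x)\prod_iK_i(x,\dd\theta_i).
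\]
Then $|\Gamma|=1-v$, and the $(\theta_i,x)$-marginal of $\Gamma$ is at most $\pi_i(\dd\theta)G_\theta(\dd x)$. For $A=(A_1,\dots,A_n)$ let $\Gamma_A$ be the restriction of $\Gamma$ to $X\times\prod_iA_i$, and define
\[
\Psi(A):=|\Gamma_A|+\frac1{2n}\sum_i\pi_i(\Theta\setminus A_i).
\]
Start with all $A_i=\Theta$ and cycle through the indices indefinitely. At index $i$, delete from $A_i$ the set on which the $\theta_i$-marginal of $\Gamma_A$ has $\pi_i$-density below $1/(2n)$. The first term of $\Psi$ falls by no more than the second rises. So the limiting sets satisfy $\Psi(A)\ge1-v$. The marginal densities decrease almost everywhere to those of the limit, which are therefore at least $1/(2n)$ on $A_i$.

For the limiting sets, let $\omega$ be the $x$-marginal of $\Gamma_A$. Let $a_i$ be the density of its $(\theta_i,x)$-marginal with respect to $\pi_i(\dd\theta)G_\theta(\dd x)$. Claims 2 and 3 follow. Put $b=\max_i\pi_i(\Theta\setminus A_i)$. Then $|\omega|\le1-b$ and $1-v\le\Psi(A)\le|\omega|+b/2$. Hence $b\le2v$ and $|\omega|\ge1-2v$.
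\end{proof}

\subsection{The Reverse Inequality for $D$-information}

Say that $D\in\mathfrak D^n$ has \emph{order $\beta\ge1$ with constant $K$} if
\begin{equation}\label{eq:order}
\sigma_D(x)\ \le\ K\,(x_{\max}-x_{\min})\,(x_{\max}/x_{\min})^{\beta-1}\qquad(x\in\R^n_{>0}).
\end{equation}
The variational and squared Hellinger divergences have order $1$. The Kullback--Leibler divergence has every order above $1$, and $\chi^2$ has order $2$.

\begin{theorem}\label{thm:D}
Let $E=(\pi_1G,\dots,\pi_nG)$ with $\Ivar(E)\le n/4$. There are sets $A_i$ with $\pi_i(A_i)\ge1-2\Ivar(E)/n$ such that the conditioned experiment $E'$, given by $E_i'=\pi_i(\cdot\mid A_i)G$, has the following property. If $(G,S)$ is $\tau$-smoothing, $D$ has order $\beta$ with constant $K$, and $\beta<1+r<1/\tau$, then
\[
\I_D(E'S)\ \le\ C\,K\;\Ivar(E)^{1-(\beta-1)/r}.
\]
Here $C=2^{r+1}n^2(2n)^{r/p}$ and $p=1-\tau(1+r)$.
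\end{theorem}

\begin{proof}
Take $A_i$, $a_i$ and $\omega$ from Lemma~\ref{lem:core}, and put $F=E'S$. By claim 2, $\omega\le E_j'$ for every $j$. Hence $\omega S\le F_j$, and
\begin{equation}\label{eq:varF}
\Ivar(F)\le n(1-|\omega|)\le2\Ivar(E).
\end{equation}
Fix $i\ne j$. Since $\pi_i(A_i)\ge1/2$, the hypothesis of Lemma~\ref{lem:transfer} holds with $\nu=\pi_i(\cdot\mid A_i)$, $a=a_i$, $Q=E_j'$ and $M=2$. Conditionally on $\theta$, smoothing and claim 3 give
\[
\|U\|_{-r}\ \ge\ \|a_i(\theta,\mathsf X)\|_p\ \ge\ \big(G_\theta\, a_i(\theta,\cdot)\big)^{1/p}\ \ge\ (2n)^{-1/p},
\]
where we used $a_i^p\ge a_i$. Thus the $F_i$ are mutually absolutely continuous, and
\[
\int(\dd F_i/\dd F_j)^r\,\dd F_i\le2^r(2n)^{r/p}.
\]
Let $x=\dd F/\dd\rho$ with $\rho=F_1$. Summing over the pairs $(i,j)$ gives
\[
\int x_{\max}\,(x_{\max}/x_{\min})^r\,\dd\rho\ \le\ C/2 .
\]
By \eqref{eq:varF} we also have $\int(x_{\max}-x_{\min})\,\dd\rho\le2\Ivar(E)$. Integrate \eqref{eq:order} and apply H\"older's inequality with respect to the measure $(x_{\max}-x_{\min})\,\dd\rho$. This gives
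\[
\I_D(F)\ \le\ K\,\big(2\Ivar(E)\big)^{1-(\beta-1)/r}\,(C/2)^{(\beta-1)/r},
\]
which implies the claim.
\end{proof}

Call $D$ \emph{faithful} if $\sigma_D(x)>0$ for every $x\in\R^n_{\ge0}$ whose coordinates are not all equal. Consider a sequence of problems indexed by $N$, each consisting of $n$ nonempty sets $T_1^N,\dots,T_n^N\subseteq\R^{d_N}$. The \emph{threshold of $D$} is
\[
s_D:=\sup\Big\{s>0:\ \inf_{\pi_1,\dots,\pi_n}\I_D(\pi_1G^s,\dots,\pi_nG^s)\to0\ \text{ as }N\to\infty\Big\},
\]
where $\pi_i$ ranges over priors on $T_i^N$ and $\sup\emptyset=0$.

\begin{corollary}\label{cor:thresholds}
If $D$ is faithful and has order $\beta$, then $s_{\mathrm{var}}/\beta\le s_D\le s_{\mathrm{var}}$. In particular the variational, Hellinger and Kullback--Leibler thresholds always coincide.
\end{corollary}

\begin{proof}
Given $t<s_{\mathrm{var}}/\beta$, choose $s>\beta t$ at which the least variational information tends to zero. Theorem~\ref{thm:D} with $\tau=t/s$ shows that $t\le s_D$.

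Conversely, let $\eta>0$. By lower semicontinuity and homogeneity there is $c_\eta>0$ such that $\sigma_D(x)\ge c_\eta\sum_ix_i$ whenever $\sum_ix_i-nx_{\min}\ge\eta\sum_ix_i$. Hence $\Ivar\le n\eta+\I_D/c_\eta$, and $s_D\le s_{\mathrm{var}}$ follows.
\end{proof}

\begin{example}[The factor $\beta$ is optimal]\label{ex:rem}
Let $T_1^N=\{\sqrt{2\log N}\,e_j:j\le N\}$ and $T_2^N=\{0\}$. Under $G^s_0$ the likelihood ratios $L_j$ of the $N$ alternatives are independent, with $\E L_j^b=N^{b(b-1)s}$.

If $s<1$, choose $b\in(1,2]$ with $bs<1$. For independent centred variables $W_j$ one has $\E|\sum W_j|^b\le2\sum\E|W_j|^b$ \citep{vBE}. So
\[
\E\Big|\frac1N\sum_jL_j-1\Big|^b=O\big(N^{(b-1)(bs-1)}\big)\to0 .
\]
If $s>1$, thresholding the largest coordinate has vanishing risk. Thus $s_{\mathrm{var}}=1$.

Now take $\beta>1$ and the divergence with $\phi(t)=t^\beta-1-\beta(t-1)$, which is faithful and has order $\beta$. Every prior $(w_j)$ gives $\E(\sum_jw_jL_j)^\beta\ge\sum_jw_j^\beta\,\E L_j^\beta\ge N^{(\beta-1)(\beta s-1)}$. Hence $s_D=1/\beta$.
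\end{example}

\section{The Bridge between Second Moments and Minimax Risk}\label{sec:bridge}

When the null hypothesis is simple, the $\chi^2$-divergence has a closed form. The reverse inequality then determines the minimax risk from inner products alone.

\subsection{Detection in Gaussian noise}

Let $T\subseteq\R^d$, with $T\subseteq\ell_2$ if $d=\infty$. Recall that $\Risk_T(s)$ is the minimax risk for $G_0^s$ against $(G^s_\theta)_{\theta\in T}$. A Gaussian integral gives
\begin{equation}\label{eq:second}
1+\chi^2(\pi G^s,G_0^s)=\iint e^{s\inp{\theta,\theta'}}\,\pi(\dd\theta)\,\pi(\dd\theta').
\end{equation}
In particular $\En_T$ is nondecreasing, by the ordinary data processing inequality.

\begin{theorem}\label{thm:bridge}
For every nonempty $T$, every $s>0$ and every $\lambda>2$,
\begin{align}
\Risk_T(s)&\ \ge\ \max\Big\{1-\tfrac12\sqrt{\En_T(s)-1},\ \frac1{2\,\En_T(s)}\Big\},\label{eq:lower}\\
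\Risk_T(\lambda s)&\ \le\ \En_T(s)^{-(1-2/\lambda)}.\label{eq:upper}
\end{align}
\end{theorem}

\begin{proof}
Inequality \eqref{eq:lower} is the second moment method: combine \eqref{eq:minimax}, \eqref{eq:overlap} and \eqref{eq:second}.

For \eqref{eq:upper}, let $\pi$ be a prior on $T$. Apply Theorem~\ref{thm:renyi} with $G=G^{\lambda s}$, $Q=G_0^{\lambda s}$, $\tau=1/\lambda$, $\beta=2$ and $\alpha=2/\lambda$. The resulting $\pi'$ is again a prior on $T$, so
\[
\Ren_\alpha(\pi G^{\lambda s},G_0^{\lambda s})\ \ge\ \Ren_2(\pi'G^s,G_0^s)\ \ge\ \log\En_T(s).
\]
By \eqref{eq:overlap}, $|\pi G^{\lambda s}\wedge G_0^{\lambda s}|\le\En_T(s)^{-(1-\alpha)}$. Take the supremum over $\pi$ and use \eqref{eq:minimax}.
\end{proof}

Define the \emph{second moment threshold} and the \emph{detection threshold} by
\[
s_2(T):=\inf\{s:\En_T(s)>2\},\qquad s_*(T):=\inf\{s:\Risk_T(s)<1/2\}.
\]

\begin{corollary}\label{cor:detect}
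Every $T$ satisfies $s_2(T)\le s_*(T)\le8\,s_2(T)$. For a sequence of sets $T_N$, let
\[
\bar s_2:=\inf\{s:\En_{T_N}(s)\to\infty\},\qquad \bar s_*:=\inf\{s:\Risk_{T_N}(s)\to0\}.
\]
Then $\bar s_2\le\bar s_*\le2\,\bar s_2$, and the factor $2$ is attained.
\end{corollary}

\begin{proof}
Both lower bounds follow from \eqref{eq:lower}. If $\En_T(s)>2$, Jensen's inequality gives $\En_T(2s)\ge\En_T(s)^2>4$. Then \eqref{eq:upper} with $\lambda=4$ gives $\Risk_T(8s)<1/2$. The bound $\bar s_*\le2\bar s_2$ follows from \eqref{eq:upper} on letting $\lambda\downarrow2$. In Example~\ref{ex:rem} the energy is $1+(N^{2s}-1)/N$, so $\bar s_2=1/2$ and $\bar s_*=1$.
\end{proof}

\begin{example}[Planted structures]
Suppose a finite group of orthogonal maps acts transitively on $T$. The quantity \eqref{eq:second} is convex and invariant in $\pi$, so the uniform prior minimises it. For instance, let $H$ be any subgraph of a complete graph whose edges carry independent $N(0,1)$ weights, and add $\mu$ to the weights on an unknown copy of $H$. Let $Z$ be the number of edges shared by two independent uniform copies. Along any sequence of such problems, consistent detection at strength $\mu$ requires $\E e^{\mu^2Z}\to\infty$. Conversely, $\E e^{\mu^2Z}\to\infty$ implies consistent detection at strength $c\mu$ for every fixed $c>\sqrt2$.
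\end{example}

\begin{example}[Separation rates]
Let $\mathcal K$ be star-shaped about $0$ and let $T_\varepsilon=\{\theta\in\mathcal K:\|\theta\|\ge\varepsilon\}$. Fix $s$, and put $\varepsilon_2=\inf\{\varepsilon:\En_{T_\varepsilon}(s)>2\}$. Since $T_{\sqrt8\varepsilon}\subseteq\sqrt8\,T_\varepsilon$, we have $\Risk_{T_{\sqrt8\varepsilon}}(s)\le\Risk_{T_\varepsilon}(8s)$. So for every such $\mathcal K$, the minimax separation radius at risk $1/2$ lies between $\varepsilon_2$ and $\sqrt8\,\varepsilon_2$.
\end{example}

\subsection{The endpoint $\lambda=2$}

Inequality \eqref{eq:upper} is empty at $\lambda=2$. Gaussian isoperimetry gives a substitute. Let $\Phi$ be the distribution function of a standard normal variable $\xi$. For $0<\eta<1/2$ put
\[
m_\eta:=\sqrt2\,\Phi^{-1}(\tfrac12+\eta),\qquad C_\eta:=\E\frac1{\Phi(\xi+m_\eta)} .
\]
The integrand defining $C_\eta$ is of order $|z|e^{m_\eta z}$ as $z\to-\infty$. Since $m_\eta>0$, the constant is finite.

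\begin{lemma}\label{lem:iso}
Let $\mathsf Z$ be standard Gaussian in $\R^d$, and let $a\colon\R^d\to[0,1]$ satisfy $\E a(\mathsf Z)\ge\frac12+\eta$. Put $u(z)=\E\,a\big((z+\mathsf Z)/\sqrt2\big)$. Then $\E[1/u(\mathsf Z)]\le C_\eta$.
\end{lemma}

\begin{proof}
By conditioning $a$ on finitely many coordinates and using Fatou's lemma, we may take $d<\infty$. By scaling $a$ down, we may take $\E a(\mathsf Z)=\frac12+\eta$. Then $0<u<1$, and the Neyman--Pearson lemma for two Gaussian shifts shows that $\Phi^{-1}\circ u$ is $1$-Lipschitz.

By the Gaussian isoperimetric inequality \citep{Borell75}, a $1$-Lipschitz function of $\mathsf Z$ has the law of $k(\xi)$ for some nondecreasing $1$-Lipschitz $k$. So $u(\mathsf Z)$ has the law of $U=\Phi(k(\xi))$ for such a $k$. Let $W=\Phi(\xi+m_\eta)$. Both $U$ and $W$ have mean $\frac12+\eta$, and $k(z)-z$ is continuous and nonincreasing. Hence there is $z_0$ with $U\ge W$ when $\xi\le z_0$, and $U\le W$ when $\xi\ge z_0$. Put $U_0=\Phi(k(z_0))$. Convexity of $1/x$ and monotonicity of $U$ give
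\[
\frac1W\ \ge\ \frac1U+\frac{U-W}{U^2}\ \ge\ \frac1U+\frac{U-W}{U_0^2}.
\]
Taking expectations completes the proof.
\end{proof}

Write $\inp{\theta,\theta'}_j=\sum_{i\le j}\theta_i\theta_i'$.

\begin{proposition}\label{prop:endpoint}
Let $\pi$ be any probability measure on $\R^d$, and let $a\colon\R^d\to[0,1]$ satisfy $a\cdot(\pi G^{2s})\le M\,G_0^{2s}$. Put $A=\{\theta:G_\theta^{2s}a\ge\frac12+\eta\}$. Then for every finite $j\le d$,
\[
\int_A\int_Ae^{s\inp{\theta,\theta'}_j}\,\pi(\dd\theta)\,\pi(\dd\theta')\ \le\ C_\eta M .
\]
In particular, $\En_T(s)>C_\eta/\eta^2$ implies $\Risk_T(2s)\le\frac12+2\eta$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:transfer} with $\nu=\pi|_A$, $r=1$, and the channel taking $G^{2s}$ to $G^s$. Given $\theta$, the standardised noises of $\mathsf X$ and $\mathsf Y$ have correlation $1/\sqrt2$. So $\E U^{-1}\le C_\eta$ by Lemma~\ref{lem:iso}, and the density of $\nu G^s$ has squared norm at most $C_\eta M$ in $L^2(G^s_0)$. Conditioning on the first $j$ coordinates cannot increase this norm. The computation in \eqref{eq:second} now gives the first claim.

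Suppose $\Risk_T(2s)>\frac12+2\eta$. By \eqref{eq:minimax}, some prior $\pi$ on $T$ has $|\pi G^{2s}\wedge G_0^{2s}|\ge\frac12+2\eta$. Let $a$ be the density of this overlap with respect to $\pi G^{2s}$, and let $M=1$. Then $\frac12+2\eta\le\frac12+\eta+\pi(A)$, so $\pi(A)\ge\eta$. The prior $\pi(\cdot\mid A)$ shows that $\En_T(s)\le C_\eta/\eta^2$.
\end{proof}

\subsection{Goodness of fit from independent samples}

Let $Q$ be any distribution, and let $\mathcal P$ be any class of distributions $P$ with $P\le BQ$. Let $m_*$ be the least $m$ for which the minimax risk of $Q^{\otimes m}$ against $\{P^{\otimes m}:P\in\mathcal P\}$ is below $1/2$. Put
\[
T:=\{\dd P/\dd Q-1:P\in\mathcal P\}\subseteq L^2(Q),
\]
and identify $L^2(Q)$ with a subspace of $\ell_2$.

\begin{theorem}\label{thm:iid}
$\ s_2(T)\le m_*\le256\,B^2s_2(T)+1$.
\end{theorem}

\begin{proof}
For a prior on $T$, let $x=\inp{f,f'}$ for two independent draws, and let $\mu_k=\E x^k$. Then $-1\le x\le B-1$, and $\mu_k=\|\E f^{\otimes k}\|^2\ge0$. With $m$ samples, $1+\chi^2=\E(1+x)^m\le\E e^{mx}$. If $m<s_2(T)$, then \eqref{eq:overlap} and \eqref{eq:minimax} show that the risk is at least $1/2$.

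Now let $m>256B^2s_2(T)$. Put $s=m/(256B^2)$ and $\kappa=1/(4B)$. Since $s>s_2(T)$, every prior satisfies $\sum_{k\ge1}s^k\mu_k/k!>2-1=1$. For $k>m/2=128B^2s$, the $k$th term is at most $(esB/k)^k\le(e/128)^k$. These terms sum to less than $1/2$. For $k\le m/2$ we have $\binom mk\kappa^{2k}\ge(m\kappa^2/2)^k/k!=(8s)^k/k!$. Hence every prior satisfies
\[
\E(1+\kappa^2x)^m\ \ge\ 1+8\sum_{1\le k\le m/2}\frac{s^k\mu_k}{k!}\ \ge\ 5 .
\]
The left side is $1+\chi^2$ after the resampling channel of Proposition~\ref{prop:examples}, which is $\frac14$-smoothing. Theorem~\ref{thm:renyi} with $\alpha=\frac12$ and $\beta=2$ shows that every mixture of the $P^{\otimes m}$ has $\Ren_{1/2}\ge\log5$ from $Q^{\otimes m}$. By \eqref{eq:overlap} and \eqref{eq:minimax}, the risk is at most $5^{-1/2}<1/2$.
\end{proof}

\begin{remark}
By Corollary~\ref{cor:detect} and Theorem~\ref{thm:iid}, testing a bounded density and testing the same function in white noise have the same complexity, up to factors depending only on $B$. No smoothness of the densities is needed.
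\end{remark}

\section{Constrained Information Measures --- Explicit Tests}\label{sec:constrained}

So far the tests have come from the minimax theorem. We now construct them. The construction works within any linear model class, so it also shows that a large \emph{constrained} information can always be put to use.

\subsection{The Bridge for $\mathcal F$-information}

Fix a null distribution $Q$ and a nonempty $T\subseteq\Theta$. Suppose that $L_\theta:=\dd(G_\theta S)/\dd(QS)$ exists and lies in $L^2(QS)$ for each $\theta\in T$. Let $\mathcal V\subseteq L^2(QS)$ be a closed subspace containing the constants, with orthogonal projection $\Pi$. The $\mathcal F$-information of \citet{WC} is $\I_{\mathcal F}(E)=\sup_{f\in\mathcal F}\sum_iE_if_i$. For the class $\mathcal F=\{(2g-2,\,1-g^2):g\in\mathcal V\}$ it is a constrained $\chi^2$-divergence:
\[
1+\I_{\mathcal F}(\pi GS,QS)=\sup_{g\in\mathcal V}\big(2\inp{g,L_\pi}-\|g\|^2\big)=\|\Pi L_\pi\|^2,
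\qquad L_\pi:=\int L_\theta\,\pi(\dd\theta).
\]
Let $\En_{\mathcal V}\ge1$ be the infimum of this quantity over priors on $T$. Let $g_*$ be the point of least norm in the closed convex hull of $\{\Pi L_\theta:\theta\in T\}$, so that $\|g_*\|^2=\En_{\mathcal V}$.

\begin{theorem}\label{thm:constrained}
Suppose $(G,S)$ is $\tau$-smoothing with $\tau<1/2$. Consider the test that rejects $Q$ when
\[
\big(S g_*^2\big)(\mathsf X)\ \ge\ \En_{\mathcal V}^{\,2-2\tau}.
\]
Its error probability is at most $\En_{\mathcal V}^{-(1-2\tau)}$ under $Q$ and under every $G_\theta$ with $\theta\in T$.
\end{theorem}

\begin{proof}
Under $Q$ the statistic has mean $(QS)g_*^2=\En_{\mathcal V}$, so Markov's inequality gives the first bound.

For $\theta\in T$, minimality of $g_*$ gives $(G_\theta S)g_*=\inp{g_*,\Pi L_\theta}\ge\|g_*\|^2$. Put $r=1/(2\tau)-1>0$. Smoothing with $p=1/2$ and $q=-r$ yields
\[
\|Sg_*^2\|_{L^{-r}(G_\theta)}\ \ge\ \|g_*^2\|_{L^{1/2}(G_\theta S)}=\big((G_\theta S)|g_*|\big)^2\ \ge\ \En_{\mathcal V}^2 .
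\]
By Markov's inequality for $(Sg_*^2)^{-r}$, the test accepts with probability at most $\En_{\mathcal V}^{-2\tau r}=\En_{\mathcal V}^{-(1-2\tau)}$.
\end{proof}

\begin{remark}
The information processing equality $\I_{\mathcal F}(ES)=\I_{S\mathcal F}(E)$ moves noise from the data to the model class. Up to sign and an additive constant, our statistic is the second component of an element of $S\mathcal F$. The equality preserves its mean. Reverse hypercontractivity then controls its lower tail, which is what a test needs.
\end{remark}

\subsection{Polynomial model classes}

Take the Gaussian kernel with $d<\infty$, and let $\mathcal V$ consist of the polynomials of degree at most $k$. Then $\Pi L_\pi$ is the \emph{low-degree likelihood ratio}, whose norm is widely used to predict which tests are computationally feasible \citep{Hopkins,KWB}. At signal-to-noise ratio $s$, the Hermite expansion of $L_\pi$ \citep{KWB} shows that $\En_{\mathcal V}$ equals
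\[
\En_T^{\le k}(s):=\inf_\pi\iint\sum_{j=0}^k\frac{s^j\inp{\theta,\theta'}^j}{j!}\,\pi(\dd\theta)\,\pi(\dd\theta').
\]
A large norm says only that some polynomial has a large \emph{mean} under the alternative. In the minimax setting that is enough.

\begin{corollary}
For every $T$, $k$, $s$ and $\lambda>2$, thresholding a suitable polynomial of degree at most $2k$ tests $G_0^{\lambda s}$ against $(G_\theta^{\lambda s})_{\theta\in T}$ with risk at most $2\,\En_T^{\le k}(s)^{-(1-2/\lambda)}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:constrained} with $G=G^{\lambda s}$ and $\tau=1/\lambda$. The Gaussian convolution $Sg_*^2$ is a polynomial of degree at most $2k$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Different measures of information encode different losses, and on a fixed experiment they can disagree without bound. Under smoothing noise, and with least favourable priors, the disagreement is worth only a constant factor in the noise level. For Gaussian noise the worst-case factor is the growth order of the measure. One may therefore compute with the $\chi^2$-divergence and obtain both halves of a minimax theorem, together with a test.

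The smoothing hypothesis is a real restriction. Our results do not cover sampling models with unbounded likelihood ratios, such as dense structures planted in very sparse random graphs. We have also not determined the best dependence on $B$ in Theorem~\ref{thm:iid}.

\appendix

\section{Gaussian Multiplicative Chaos}\label{sec:chaos}

Let $\pi$ be a probability measure on $\R^{\mathbb N}$ and let $\mathsf Z$ be a standard Gaussian sequence. Consider the martingale
\[
W_j=\int\exp\big(\inp{\theta,\mathsf Z}_j-\tfrac12\inp{\theta,\theta}_j\big)\,\pi(\dd\theta).
\]
The field $\theta\mapsto\sum_i\theta_i\mathsf Z_i$ has a subcritical \emph{multiplicative chaos} over $\pi$ when $(W_j)$ is uniformly integrable \citep{Kahane,Shamov}. Since $W_j$ is the likelihood ratio of the first $j$ coordinates, this is equivalent to $\pi G^1\ll G_0^1$.

The field has covariance kernel $K=\lim_j\inp{\cdot,\cdot}_j$. The classical sufficient condition for a chaos is boundedness of $(W_j)$ in $L^2$, which is an integrability condition on $e^K$. Capacity conditions of this kind go back to \citet{Kahane}, and \citet{ST} showed that the criterion he proposed does not characterise existence. In the necessary direction, \citet{Shamov} proved that $K$ has all polynomial moments after a change to an equivalent measure. We obtain an exponential moment with the optimal exponent.

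\begin{theorem}
If $\pi G^1\ll G_0^1$, there are increasing sets $A_M$, $M\in\mathbb N$, with $\pi(A_M)\to1$ and
\[
\sup_j\int_{A_M}\int_{A_M}e^{\inp{\theta,\theta'}_j/2}\,\pi(\dd\theta)\,\pi(\dd\theta')\ \le\ C_{1/4}\,M .
\]
The same bound holds with $e^{K/2}$ as integrand, for any limit in probability $K$ of the kernels $\inp{\cdot,\cdot}_j$.
\end{theorem}

\begin{proof}
Let $L=\dd(\pi G^1)/\dd G_0^1$. Apply Proposition~\ref{prop:endpoint} with $s=1/2$, $\eta=1/4$ and $a=1_{\{L\le M\}}$. It gives the bound for $A_M=\{\theta:G^1_\theta(L\le M)\ge3/4\}$. By Markov's inequality, $1-\pi(A_M)\le4\,(\pi G^1)(L>M)\to0$. The last claim follows from Fatou's lemma.
\end{proof}

The exponent $1/2$ cannot be increased. For $K(x,y)=\gamma^2\log(1/|x-y|)+O(1)$ on $[0,1]$ with Lebesgue measure, the chaos exists whenever $\gamma^2<2$ \citep{Kahane}. But if $c\gamma^2\ge1$, then $e^{cK}$ is not integrable on $A\times A$ for any $A$ of positive measure.

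\section{Precursors of Reverse Information Processing}\label{sec:precursors}

The analytic input to our results is due to \citet{Borell75,Borell82} and \citet{MOS}. Lemma~\ref{lem:iso} is an instance of the extremality of half-spaces under Gaussian noise \citep{Borell85}, and we included a proof for convenience. \citet{LvHV} used reverse hypercontractivity to smooth a given test or decoder and so prove strong converses. We use it on each component of a mixture, in combination with a change of prior, to prove that good tests exist.

Conditioning a prior to tame a second moment is common practice in particular models \citep{BMVVX,PWB}. Theorem~\ref{thm:D} shows that a suitable conditioning always exists, at the price of a constant factor in noise. The pruning in Lemma~\ref{lem:core} adapts the familiar argument that a graph of large average degree has a subgraph of large minimum degree. The normalised statistic $Sg_*^2/\En_{\mathcal V}$ is an e-variable in the sense of \citet{GHK}, who relate worst-case optimal e-variables to least favourable priors.

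Finally, \citet{JPW} compared the Kullback--Leibler and Hellinger divergences between Gaussian mixtures at the same noise level, under support or tail conditions on the priors. We change the noise level and the prior, and in return need no condition on the support, the tails or the dimension.

\end{document}
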